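# A Short Proof of Global Convergence for the Scaled Gradient Method with Block Gauss–Seidel Directions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the convergence theorem of Lin and Lin for an approximate scaled gradient method whose directions are computed by block Gauss–Seidel cycles with line search. As in their theorem, the objective is bounded below and has a Lipschitz gradient, and the scaling matrices are uniformly positive definite. The gradients then tend to zero along any sequence generated with a fixed threshold in the test on the length of the direction. If the scaling matrices are also uniformly bounded, which the original proof assumes tacitly, the inner loop terminates for suitable thresholds, and convergence holds even without that test. One inequality for a single cycle replaces the original convergence theory of the inner iteration.**

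## I. Introduction

The subject of this note is the problem

$$\min_{x\in\Re^n} J(x) \tag{1}$$

where $J$ is continuously differentiable and bounded below, and $\|\nabla J(x)-\nabla J(y)\|\le K\|x-y\|$ for some $K>0$ and all $x,y$. Norms are Euclidean for vectors and spectral for matrices. Lin and Lin [1] solve (1) by the iteration

$$x^{k+1}=x^k+\gamma^k\hat s^k \tag{2}$$

in which $\hat s^k$ approximately minimizes the quadratic model

$$Q(s)=\tfrac12 s^TC(x^k)s+\nabla J(x^k)^Ts. \tag{3}$$

They compute $\hat s^k$ by a block Gauss–Seidel with line search (BGSLS) method. Their main result [1, Theorem 2.1] is that $\nabla J(x^k)\to0$ if the symmetric matrices $C(x^k)$ satisfy, for some $K_2>0$,

$$\tfrac12C(x^k)-K_2I\ \text{ is nonnegative definite for all }k. \tag{4}$$

The difficulty is to show that the inner iteration produces a direction that is not too short compared with the gradient. The rest is the standard argument for descent methods [2]. In [1], the length bound is derived from the convergence of the BGSLS method. That convergence is proved by checking compactness and closedness of the algorithmic map and then invoking Zangwill's global convergence theorem [3].

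We know of no other published proof of this theorem, but later work suggests a second route. One estimates the decrease in a cycle, and then bounds the remaining gap to $\min Q$ to obtain a contraction factor, as in Sun and Ye [4] or Park [5]. One then converts relative accuracy in (3) into progress for (1), as Lee and Wright [6] do for a related step-size rule. Their analysis already allows a fixed number of inner iterations.

In this note we stop after the first of these three steps. The first cycle lowers $Q$ by a fixed multiple of $\|\nabla J(x^k)\|^2$, later iterations keep this gain, and a short vector cannot achieve it. The proof uses no compactness, closed mapping, contraction factor, or distance to the solution of (3). Its only tools are the Cauchy–Schwarz inequality and the mean value theorem.

The estimates themselves are of known types, and our contribution is the shorter route through them. Beck and Tetruashvili [7] bound the gradient by the decrease in one cycle of block gradient steps. Hong *et al.* [8, Lemma 6.1] measure the decrease under exact block minimization by differences of gradients, and Lemma 2.1 below combines these two ideas for a quadratic. Relying only on the first inner step is the Cauchy decrease idea of trust-region methods [9], [10].

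## II. Solution Method and Its Convergence

### A. The Approximate Scaled Gradient Method

Fix $\lambda>0$ and $0<\beta<1$. The step-size $\gamma^k$ in (2) is the first number $\gamma$ in the list $\lambda,\beta\lambda,\beta^2\lambda,\dots$ for which

$$J(x^k+\gamma\hat s^k)-J(x^k)\le-\frac{K_2}{2}\gamma\|\hat s^k\|^2. \tag{5}$$

When $k$ is fixed, we write $C=C(x^k)$ and $g=\nabla J(x^k)$, so that $\nabla Q(s)=g+Cs$.

### B. The BGSLS Method

*1) One Iteration:* The coordinates are divided into $p$ blocks, and the method starts from $s(1)=0$. Given $s(t)$, put $s^{(0)}=s(t)$. For $i=1,\dots,p$, obtain $s^{(i)}$ from $s^{(i-1)}$ by minimizing $Q$ over the $i$th block. Then let $s(t+1)$ minimize $Q$ over the points $s^{(0)}+\alpha(s^{(p)}-s^{(0)})$, $\alpha\ge0$. Since $\alpha=1$ is allowed,

$$Q(s(t+1))\le Q(s^{(p)})\le Q(s(t))\le Q(0)=0. \tag{6}$$

Nothing else about the line search will be used.

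*2) Decrease in One Iteration:* The following inequality is all we need in addition to (6). All proofs are in the Appendix.

*Lemma 2.1:* If $C$ is symmetric positive definite and $\|C\|\le M$, then for every $t\ge1$

$$\|g+Cs(t)\|^2\le 2pM\,[Q(s(t))-Q(s(t+1))]. \tag{7}$$

*3) Stopping Criteria:* For constants $\xi>0$ and $K_1>0$ independent of $k$, the inner loop stops when both

$$Q(s(t))-Q(s(t+1))<\xi\,|Q(s(t))| \tag{8}$$

and

$$\|s(t+1)\|>K_1\|g\|. \tag{9}$$

*Corollary 2.1:* Under the assumptions of Lemma 2.1, let $g\ne0$.

a) For every $t\ge2$, $\|s(t)\|>\|g\|/(2pM)$.

b) If $\xi>0$ and $K_1<1/M$, then (8) and (9) hold for all sufficiently large $t$.

Part a) suffices for convergence. Part b) shows that the inner loop terminates, and it covers the value $K_1=1/(2M)$ chosen in [1].

### C. The Algorithm and Its Convergence

*1) The Algorithm:* The method of [1] can be summarized as follows.

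*Step 0:* Choose $x^0$ and put $k=0$.

*Step 1:* If $\nabla J(x^k)=0$, stop and regard the sequence as constant from then on.

*Step 2:* Run the BGSLS method from $s(1)=0$ until (8) and (9) hold, and put $\hat s^k=s(t+1)$.

*Step 3:* Find $\gamma^k$ from (5), compute $x^{k+1}$ by (2), increase $k$ by one, and go to Step 1.

*2) Convergence of the Algorithm:* Case a) below is the theorem of Lin and Lin, with an explicit bound added. Case b) shows that the stopping criteria can be dropped when the matrices are bounded.

*Theorem 2.1:* Let $J$ be as in Section I, and let the symmetric matrices $C(x^k)$ satisfy (4). Suppose that one of the following holds.

a) The sequence $\{x^k\}$ is generated by the algorithm above. In this case put $\kappa=K_1$.

b) $\|C(x^k)\|\le M$ for all $k$, and Step 2 is replaced by any rule that returns a BGSLS iterate $s(t)$ with $t\ge2$. In this case put $\kappa=1/(2pM)$.

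Then every step-size search terminates, with $\gamma^k\ge\bar\gamma:=\min\{\lambda,\beta K_2/(2K)\}$, and

$$\sum_{k=0}^\infty\|\nabla J(x^k)\|^2\le\frac{2\,[J(x^0)-\inf J]}{K_2\bar\gamma\kappa^2}. \tag{10}$$

In particular, $\lim_{k\to\infty}\nabla J(x^k)=0$.

*Remark 2.1:* Case a) needs no upper bound on $C(x^k)$. Such a bound is what guarantees that Step 2 always ends with one fixed $K_1$. It enters [1] at the same point, where $K_1=1/(2\sup_k\|C(x^k)\|)$ is taken to be positive. Section III-A shows that it cannot simply be omitted there.

*Remark 2.2:* The printed criteria in [1] differ from (8) and (9) in two signs. Case b) does not depend on the stopping rule, so it covers the printed versions as well.

a) Criterion (15) of [1] divides the decrease by $Q(s(t))$, which is negative for $t\ge2$. Read literally, it holds at every $t\ge2$ if $\xi>0$. For $\xi=0$ it holds, by (7), unless $s(t)$ already minimizes $Q$.

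b) Criterion (16) of [1] is printed with "$<$", although the proofs there use "$>$". The printed version holds at every $t$ if $K_1>1/K_2$, because (A4) below applies to every iterate and gives $\|s(t)\|\le\|g\|/K_2$.

## III. Examples

### A. Unbounded Scaling Matrices

Take $n=p=1$, $J(x)=x^2/2$, $K_2=\lambda=1$, and $x^0=2$. Let $C(x)=2x/(x-1)$ for $x>1$ and $C(x)=2$ otherwise, so that (4) holds.

At a point $x>1$, every BGSLS iterate with $t\ge2$ equals $s=-(x-1)/2$. Condition (5) with $\gamma=1$ reads $s(x+s)\le0$, which is true. If these directions are accepted, then $x^k=1+2^{-k}$ and $\nabla J(x^k)\to1$.

Here $|s|/|g|=1/C(x^k)\to0$. For any fixed $K_1>0$, the algorithm therefore reaches an index $k$ at which Step 2 never ends. If (9) is dropped, or $K_1$ may vary with $k$, the conclusion of the theorem fails. Thus (4) alone is not enough in case b).

### B. Weighted Least Squares

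For power system state estimation, [1] takes $C(x^k)=2H(x^k)^TR^{-1}H(x^k)+\delta I$. Here $H$ is the measurement Jacobian, $R$ is a positive definite covariance matrix, and $\delta>0$. Condition (4) holds with $K_2=\delta/2$.

Suppose that $J$ satisfies the assumptions of Section I and that $\|H(x^k)\|\le\bar h$ for all $k$. Then case b) applies with $M=2\bar h^2\|R^{-1}\|+\delta$. A single BGSLS iteration per outer step therefore suffices for $\nabla J(x^k)\to0$.

## IV. Conclusion

The theorem of Lin and Lin follows from the one-cycle inequality (7) and the usual step-size estimate. For uniformly bounded, uniformly positive definite scaling matrices, the first cycle already guarantees convergence. The number of further cycles can then be chosen on grounds of efficiency alone.

## Appendix

*Proof of Lemma 2.1:* Write $[v]_i$ for the $i$th block of a vector $v$. Put $r=g+Cs(t)$ and $e_i=s^{(i)}-s^{(i-1)}$. Exact minimization over block $i$ gives

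$$0=[\nabla Q(s^{(i)})]_i=[r]_i+\sum_{j\le i}[Ce_j]_i. \tag{A1}$$

Since $e_i$ vanishes outside block $i$, we have $\nabla Q(s^{(i)})^Te_i=0$. Expanding $Q$ about $s^{(i)}$ therefore gives

$$Q(s^{(i-1)})-Q(s^{(i)})=\tfrac12e_i^TCe_i. \tag{A2}$$

By (A1) and the Cauchy–Schwarz inequality, $\|[r]_i\|^2\le p\sum_{j=1}^p\|[Ce_j]_i\|^2$. Sum over $i$, and use (A2) and the fact that $MC-C^2$ is nonnegative definite:

$$\|r\|^2\le p\sum_{j=1}^p\|Ce_j\|^2\le pM\sum_{j=1}^pe_j^TCe_j=2pM\,[Q(s^{(0)})-Q(s^{(p)})].$$

Now (7) follows from (6). □

*Proof of Corollary 2.1:* a) Apply (7) at $s(1)=0$, and then (6). For $t\ge2$,

$$\frac{\|g\|^2}{2pM}\le-Q(s(2))\le-Q(s(t))<-g^Ts(t)\le\|g\|\,\|s(t)\|. \tag{A3}$$

The strict inequality holds because $Q(s(t))<0$ forces $s(t)\ne0$. Divide by $\|g\|$.

b) The sequence $Q(s(t))$ is nonincreasing and bounded below, so its successive differences tend to zero. By (A3), $|Q(s(t))|$ stays away from zero, so (8) holds for large $t$. By (7), $Cs(t)\to-g$. Hence $M\|s(t)\|\ge\|Cs(t)\|>K_1M\|g\|$ for large $t$, which gives (9). □

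*Proof of Theorem 2.1:* Fix $k$ with $g\ne0$ and write $s=\hat s^k$. We have $\|s\|\ge\kappa\|g\|$, by (9) in case a) and by Corollary 2.1a) in case b). Since $Q(s)\le0$, condition (4) gives

$$g^Ts\le-\tfrac12s^TCs\le-K_2\|s\|^2. \tag{A4}$$

By the mean value theorem and the Lipschitz condition, for $\gamma>0$,

$$J(x^k+\gamma s)-J(x^k)\le\gamma g^Ts+K\gamma^2\|s\|^2\le-\gamma(K_2-K\gamma)\|s\|^2.$$

Thus every $\gamma\le K_2/(2K)$ satisfies (5), and the search terminates. Either $\gamma^k=\lambda$, or $\gamma^k/\beta$ was rejected and so exceeds $K_2/(2K)$. In both cases $\gamma^k\ge\bar\gamma$, and (5) yields

$$J(x^k)-J(x^{k+1})\ge\tfrac12K_2\bar\gamma\kappa^2\|\nabla J(x^k)\|^2.$$

This also holds when $g=0$. Summing over $k$ proves (10). □
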